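# How Much Memory Beats the Recency Bias? Sharp Thresholds in a Changing World with Two Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker with finitely many memory states tracks a two-state Markov chain through binary signals and acts at a random date. Chatterjee, Guryev and Hu (2022) showed that, in the symmetric model, acting on the latest signal alone is optimal among all $K$-state stochastic automata on some range of signal precisions where it is not Bayes optimal. They left that range undetermined for $K\ge3$. We give two explicit inequalities that characterize the optimality of this rule for every $K$, both in the symmetric model with a uniform prior and in asymmetric models that satisfy a separation condition. For any prior between the invariant belief and the action cutoff, they determine to within one the number of states needed to beat the rule. In the symmetric model with such a prior and a cutoff above one half, the length of the range is asymptotic to a constant times $\beta^K$, with $\beta<1$ explicit. Under the separation condition and for $K\ge3$, we also find an optimal automaton just outside the range and show that its gain vanishes to order $K-1$ at the boundary.

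## 1 Introduction

This paper studies a decision-maker who learns about a changing world with a bounded memory. The state of the world is $H$ or $L$ and follows a persistent Markov chain. In each period she sees one of two noisy signals, $h$ or $\ell$, and at a random date she must choose an action to match the current state. Her rule must be a finite automaton, possibly randomizing, with at most $K$ memory states. One such rule is the *availability heuristic*, which follows the latest signal and needs only two states.

The model is due to Chatterjee, Guryev and Hu (2022), henceforth CGH. In its symmetric version, the heuristic reproduces the Bayesian decisions when the signal precision $\mu$ is at least a level $\mu^*$. Theorem 3.1 of CGH is a less-is-more result: for every $K$ there is some $\tilde\mu<\mu^*$ such that no $K$-state automaton beats the heuristic when $\mu\ge\tilde\mu$. The proof is by continuity and gives no estimate of $\tilde\mu$. CGH compute the threshold for $K=2$ and a uniform prior, and describe the general one as not tractable.

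We show that it can be computed. The idea is to ask how pessimistic a memory state can be. Each additional state can lower the lowest belief by at most one application of an explicit map, which corresponds to learning that a run of $\ell$-signals of unknown length has occurred. Iterating this map, and its counterpart for $h$, gives two inequalities.

We assume throughout that the prior lies between the invariant belief and the action cutoff, as it does in CGH's theorem. The inequalities are then always necessary for the heuristic to be optimal, and they are sufficient after a shift of one memory state. No shift is needed in the symmetric model with a uniform prior. Nor is it needed in *separated* environments, where every posterior following $h$ exceeds both the prior and every posterior following $\ell$. An example shows that the shift cannot be dropped in general.

In the setting of CGH's theorem, this gives the exact threshold $\tilde\mu_K$ for all large $K$ and shows that $\mu^*-\tilde\mu_K$ shrinks geometrically at an explicit rate. Against deterministic automata the range shrinks at a strictly slower geometric rate.

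Finally, we describe what replaces the heuristic. In a separated environment with $K\ge3$, on an explicit band of cutoffs next to the threshold, a ladder with one common transition probability is optimal. Its gain is of order $K-1$ in the distance from the threshold.

### Related literature

Hellman and Cover (1970) bounded the spread of likelihood ratios across memory states when the world is fixed, and approached the bound by making some transitions rare. We use both ideas. Our Theorem 2.1 is a counterpart of their bound for a changing world with discounting. The optimality conditions we use are the multiself consistency of Piccione and Rubinstein (1997), developed for automata by Wilson (2014) and for changing worlds by CGH. Ladders with equal transition probabilities appear, with a fully revealing signal, in Hu (2022) and in Theorem A.2 of CGH.

Apart from CGH, the closest paper is Monte and Said (2014). In a symmetric model with long-run average payoffs, they identify when two states attain the Bayesian payoff, and they study memories with two or three states. Ordentlich and Weissman (2006) study when following the latest observation is optimal among unconstrained filters. Our question is when that rule is optimal among automata of a given, arbitrary size.

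Other work concerns approximation. Halpern, Pass and Seeman (2012) construct automata that are nearly optimal when changes are rare and memory is large. Kutay, Eryilmaz and Shroff (2026) give information-theoretic lower bounds on the loss of finite-state controllers. Feng and Meng (2026) find the order of the memory needed for approximate prediction in two-state hidden Markov models.

## 2 Framework

The state $\theta\in\{H,L\}$ persists from one period to the next with probability $\Delta^\theta\in(0,1)$, and $\rho=\Delta^H+\Delta^L-1>0$. A belief is a probability of $H$. The prior is $p_0$ and the invariant belief is $\bar p$.

In each period $t=0,1,\dots$ the decision-maker must take a terminal action with probability $\eta\in(0,1)$. Otherwise the state makes a transition, and she sees $x\in\{h,\ell\}$ with probability $\mu_x^\theta$, where $\theta$ is the new state and $0<\mu_h^L<\mu_h^H<1$. Put $\delta=1-\eta$. Action $a^\theta$ pays $u^\theta>0$ in state $\theta$ and zero otherwise. We normalize $u^H+u^L=1$, so the cutoff belief between the actions is $p^*=u^L$. Throughout we assume

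$$\bar p\le p_0\le p^*. \tag{1}$$

When $p_0=\bar p$, this is only a choice of labels. The environment is *symmetric* if $\Delta^H=\Delta^L=\nu$ and $\mu_h^H=\mu_\ell^L=\mu$. In that case (1) is the assumption on the prior in CGH's Theorem 3.1.

For a column vector $v=(v_H,v_L)$, write $\mathsf m(v)=v_H+v_L$ for its mass. If $v$ is nonnegative and nonzero, its belief is $\pi(v)=v_H/\mathsf m(v)$. The belief of a sum is the mass-weighted average of the beliefs of its terms. Let $e(p)=(p,1-p)$, and define

$$B_x=\delta\begin{pmatrix}\mu_x^H&0\\0&\mu_x^L\end{pmatrix}\begin{pmatrix}\Delta^H&1-\Delta^L\\1-\Delta^H&\Delta^L\end{pmatrix},\qquad B=B_h+B_\ell,$$

$$R_x=\sum_{n\ge1}B_x^n=\frac{B_x-(\det B_x)I}{\det(I-B_x)}. \tag{2}$$

The Bayesian update after $x$ is $\gamma_x(p)=\pi(B_xe(p))$. We call $r_x(p)=\pi(R_xe(p))$ the *run map*. It pools the posteriors after runs of $x$ of all positive lengths, weighted by their discounted probabilities.

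A strictly positive $2\times2$ matrix with positive determinant induces a strictly increasing fractional-linear map of $[0,1]$ into $(0,1)$. Such a map has a unique fixed point, and it moves every other belief toward that point without reaching it. This applies to $\gamma_x$, $r_x$ and their compositions. The maps $\gamma_x$ and $r_x$ have the same fixed point $\bar p_x$, and $\bar p_\ell<\bar p<\bar p_h$. The environment is *separated* if

$$\max\{p_0,\gamma_\ell(\bar p_h)\}\le\gamma_h(\bar p_\ell).$$

### Finite automata and their beliefs

An automaton $M$ has a finite set $Q$ of memory states, transition probabilities $\sigma(q,x)(q')$, an action rule $d:Q\to\{a^H,a^L\}$ and an initial state $q^o$. Its expected payoff is $V(M)$. The set of automata with at most $K$ states is $\mathcal M_K$. By compactness, it contains an optimal one.

Let $f(q)$ be the vector whose $\theta$-coordinate is the probability that the decision is taken in memory state $q$ and state of the world $\theta$. These vectors are the unique solution of

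$$f(q)=\eta e(p_0)\mathbf 1_{q=q^o}+\sum_{q',x}\sigma(q',x)(q)\,B_xf(q'). \tag{3}$$

We discard states with $f(q)=0$ and call $p(q)=\pi(f(q))$ the belief at $q$. The sum $F=\sum_qf(q)=\eta(I-B)^{-1}e(p_0)$ does not depend on $M$. It equals $e(p_F)$, where

$$p_F=\bar p+\frac{\eta}{1-\delta\rho}(p_0-\bar p)\in[\bar p,p_0].$$

The availability heuristic $M_2^a$ takes $a^H$ after $h$, and takes $a^L$ after $\ell$ and at date zero. Define

$$w=B_\ell F+\eta e(p_0)\mathbf 1_{p_0<p^*},\qquad p_L=\pi(w),\qquad p_H=\gamma_h(p_F).$$

If $p_0<p^*$, then $p_L$ and $p_H$ are the beliefs at its two states. If $p_0=p^*$, the date-zero action is irrelevant, so we omit the date-zero mass. In both cases $\bar p_\ell<\gamma_\ell(p_F)\le p_L<p_0$.

We will use the condition

$$p_0\le\gamma_h(p_L). \tag{4}$$

It holds in every separated environment, and it also follows from the inequalities of Section 3.

**Lemma 2.1.** *Under (4), the prior, all posteriors, and the beliefs at all states of any automaton lie in $(\bar p_\ell,\bar p_h)$. Moreover, $p_L<p_F\le p_0<p_H$.*

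Call an optimal automaton in $\mathcal M_K$ *reduced* if no optimal automaton has fewer states. Say that a belief $p$ is *assigned* to $q'$ in each of three cases: $p=p(q')$; $p=p_0$ and $q'=q^o$; or $p=\gamma_x(p(q))$ and $\sigma(q,x)(q')>0$. The next lemma is essentially CGH's Theorem 2.1, in a form that disposes of ties.

**Lemma 2.2.** *In a reduced optimal automaton, the states $q_1,\dots,q_n$ can be numbered so that their beliefs satisfy $p_1<\dots<p_n$, and each action is optimal at the corresponding belief. If $p$ is assigned to $q_i$ and $p'$ to $q_j$ with $i<j$, then $p\le p'$. Under (4), signal $\ell$ never leads to a higher state and $h$ never leads to a lower one.*

The following bound holds for every automaton, optimal or not. Let $N^-(c)$ and $N^+(c)$ count the states with beliefs strictly below and strictly above $c$.

**Theorem 2.1.** *Assume (4). For every automaton and every integer $k\ge0$,*

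$$N^-(r_\ell^k(c))\le\max\{N^-(c)-k,0\}\quad\text{if }\bar p_\ell<c\le p_F,$$

$$N^+(r_h^k(c))\le\max\{N^+(c)-k,0\}\quad\text{if }p_F\le c<\bar p_h.$$

Thus each application of the run map costs one memory state, however the automaton randomizes.

## 3 The range of the recency bias

For $K\ge2$, put $\phi_K=\gamma_h\circ r_\ell^{K-2}$ and $\psi_K=\gamma_\ell\circ r_h^{K-2}$. Our two inequalities are

$$\psi_K(p_H)\le p^*\le\phi_K(p_L). \tag{$C_K$}$$

The right side decreases strictly in $K$, from $\gamma_h(p_L)$ to the limit $\gamma_h(\bar p_\ell)$. Hence the right inequality implies (4). Under (4), the left side increases to $\gamma_\ell(\bar p_h)$. In particular, $(C_{K+1})$ implies $(C_K)$.

**Theorem 3.1.** *Assume (1) and let $K\ge2$.*

1. *If $M_2^a$ is optimal in $\mathcal M_K$, then $(C_K)$ holds.*
2. *If $(C_{K+1})$ holds, then $M_2^a$ is optimal in $\mathcal M_K$.*
3. *In each of the following cases, $M_2^a$ is optimal in $\mathcal M_K$ if and only if $(C_K)$ holds:*

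   *(a) the environment is symmetric and $p_0=1/2$;*

   *(b) the environment is separated;*

   *(c) $p_0=p^*$ and $\gamma_\ell(\bar p_h)\le\gamma_h(\bar p_\ell)$.*

For $K=2$, case (a) gives the threshold in CGH's Proposition 3.1.

Necessity comes from a family of automata that we call *ladders*. A ladder has states $q_1,\dots,q_K$ and parameters $s_1,\dots,s_{K-2},\alpha\in[0,1]$.

- It takes $a^H$ at $q_K$ and $a^L$ elsewhere. It starts at $q_{K-1}$ if $p_0<p^*$, and at $q_K$ if $p_0=p^*$.
- After $\ell$, state $q_K$ moves to $q_{K-1}$ and $q_1$ stays put. For $1\le j\le K-2$, state $q_{j+1}$ moves to $q_j$ with probability $s_j$ and otherwise stays put.
- After $h$, every state moves to $q_K$, except that $q_1$ moves to $q_{K-1}$ with probability $\alpha$.

When the parameters are small, the belief at $q_1$ is close to $r_\ell^{K-2}(p_L)$. Overriding an $h$-signal there is profitable if the right inequality of $(C_K)$ fails. A mirror-image ladder handles the left inequality.

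Sufficiency requires ruling out automata that are far from the heuristic. Such an automaton might override both signals, or accept a loss at date zero, in order to sharpen its beliefs. In cases (b) and (c), Lemma 2.2 excludes these possibilities. In case (a), the posteriors after $h$ and after $\ell$ can overlap, and we exclude them by estimates that use the two inequalities together.

In case (a), the condition is easy to evaluate. Put $y=2p-1$, $\kappa=2\mu-1$, $\tau=2p^*-1$ and $\epsilon=\delta(1-\kappa^2)/2$. In the coordinate $y$,

$$\gamma_h:\ y\mapsto\frac{\kappa+\rho y}{1+\kappa\rho y},\qquad r_\ell:\ y\mapsto\frac{-\kappa+\rho(1-\epsilon)y}{1-\epsilon\rho-\kappa\rho y}. \tag{5}$$

Write $\Phi_K$ for $\phi_K$ in this coordinate. For $\tau>0$, condition $(C_K)$ reads

$$\Phi_K\!\left(-\frac{\delta\kappa}{2-\delta}\right)\ge\tau\qquad\text{and}\qquad\Phi_K(-\kappa)\ge-\tau. \tag{6}$$

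For $\tau=0$, it is the second inequality, which then implies the first.

Both inequalities matter, and the set of precisions at which the heuristic is optimal need not be an interval. Take $K=3$, $\nu=5/6$, $\eta=0.9$, $p_0=1/2$ and $p^*=0.505$. At $\mu=0.525$, the outer terms of $(C_3)$ are about $0.5031$ and $0.5072$, so the heuristic is optimal. At $\mu=0.6$, the left term is about $0.5100$, so it is not. It is optimal again for $\mu$ near one.

Some restriction in part 3 is unavoidable, because accepting a loss at date zero can pay when the prior is just below the cutoff.

**Proposition 3.1.** *For every $K\ge2$ there is a symmetric environment with $1/2<p_0<p^*$ in which $(C_K)$ holds but $M_2^a$ is not optimal in $\mathcal M_K$.*

For a fixed prior and cutoff, this exception disappears when $K$ is large. Let $1>\lambda_1>\lambda_2>0$ be the eigenvalues of $B_\ell$, and define

$$\Lambda=\frac{\lambda_2}{\lambda_1},\qquad\beta=\frac{\lambda_2(1-\lambda_1)}{\lambda_1(1-\lambda_2)}<\Lambda.$$

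In the symmetric model, $\lambda_{1,2}=\frac\delta2\big(\nu\pm\sqrt{\nu^2-4(2\nu-1)\mu(1-\mu)}\big)$.

**Theorem 3.2.** *In the symmetric model, fix $\nu\in(1/2,1)$, $\eta\in(0,1)$, $p^*>1/2$ and $p_0\in[1/2,p^*]$, and let $\mu$ vary in $(1/2,1)$. There is a unique $\mu^*$ at which $\gamma_h(\bar p_\ell)=p^*$. Evaluate $\beta$ and $\Lambda$ at $\mu^*$. There are constants $c,c',c''>0$ and $K_0$ such that the following hold for all $K\ge K_0$.*

1. *The equation $\phi_K(p_L)=p^*$ has a unique solution $\tilde\mu_K$, and $M_2^a$ is optimal in $\mathcal M_K$ if and only if $\mu\ge\tilde\mu_K$. As $K\to\infty$,*
$$\mu^*-\tilde\mu_K=(c+o(1))\,\beta^K.$$
2. *No deterministic automaton in $\mathcal M_K$ beats $M_2^a$ when $\mu\ge\mu^*-c'\Lambda^K$, but one does at $\mu=\mu^*-c''\Lambda^K$.*

As $\mu\uparrow\mu^*$, the number of states needed to beat the heuristic is therefore $\log(\mu^*-\mu)/\log\beta+O(1)$. Since $\beta<\Lambda$, the less-is-more range is exponentially longer against deterministic rivals than against randomizing ones.

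For a numerical illustration, take $\nu=0.9$, $\eta=0.1$, $p_0=1/2$ and $p^*=2/3$. Then $\mu^*\approx0.9443$, $\beta\approx0.014$ and $\Lambda\approx0.058$. The right inequality of $(C_K)$ binds at $\mu\approx0.838$ for $K=2$ and at $\mu\approx0.9433$ for $K=3$. A third state thus closes about 99 per cent of the gap.

## 4 Beating the availability heuristic

We now identify an optimal automaton when the right inequality of $(C_K)$ has just failed. For $K\ge3$, let $L_K(s)$ be the ladder with $\alpha=1$ and $s_1=\dots=s_{K-2}=s$. Define

$$g(v)=p^*\mathsf m(v)-v_H,\qquad W=B_hR_\ell^{K-2},$$

$$D=g(Ww),\qquad\Gamma=g(WR_\ell w)-\mathbf 1_{K=3}\,g(W^2w).$$

Here $g(v)$ is the gain from taking $a^L$ instead of $a^H$ on $v$. The quantity $D=\mathsf m(Ww)\,[p^*-\phi_K(p_L)]$ measures the distance from the threshold.

**Theorem 4.1.** *Assume (1). Suppose that the environment is separated, $K\ge3$, and*

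$$\phi_K(p_L)<p^*\le\phi_K(p_F). \tag{7}$$

1. *$M_2^a$ is optimal in $\mathcal M_{K-1}$ but not in $\mathcal M_K$. For some $s\in(0,1]$, the ladder $L_K(s)$ is optimal in $\mathcal M_K$.*
2. *Fix $K$, and let environments satisfying these hypotheses converge to an environment of Section 2 with $p^*=\phi_K(p_L)$. Then $\Gamma$ has a positive limit, every optimal $s$ satisfies $s\sim D/((K-1)\Gamma)$, and*
$$\max_{M\in\mathcal M_K}V(M)-V(M_2^a)\ \sim\ \Gamma\left(\frac{D}{(K-1)\Gamma}\right)^{K-1}.$$

The band (7) is nonempty because $p_L<p_F$. Inside it, the optimal rule keeps a noisy count of consecutive $\ell$-signals and overrides an $h$-signal only when the count is complete.

The exponent has a simple source. Each of the $K-2$ steps down the ladder is taken with probability of order $D$, and the override at the bottom gains an amount of order $D$. In the setting of Theorem 3.2, with $p_0<p^*$ and $K$ large and fixed, the gain as $\mu\uparrow\tilde\mu_K$ is asymptotic to a positive constant times $(\tilde\mu_K-\mu)^{K-1}$.

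## 5 Conclusion

With two signals and a prior satisfying (1), the run maps determine to within one state how much memory is needed to improve on the availability heuristic. They determine it exactly in separated environments and in the symmetric model with a uniform prior. The less-is-more range of CGH shrinks geometrically in $K$, although in separated environments the heuristic loses very little just outside it. We have not found the exact boundary in the exceptional region of Proposition 3.1, or the optimal automaton beyond the band (7).

## References

[1] Chatterjee, K., K. Guryev and T.-W. Hu (2022). "Bounded memory in a changing world: Biases in behaviour and belief," *Journal of Economic Theory*, 206, 105556. Statement numbers refer to the version of April 25, 2022.

[2] Feng, P. and C. Meng (2026). "Recursive memory for prediction and generation," arXiv:2611.13760.

[3] Halpern, J. Y., R. Pass and L. Seeman (2012). "I'm doing as well as I can: Modeling people as rational finite automata," *Proceedings of AAAI*.

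[4] Hellman, M. E. and T. M. Cover (1970). "Learning with finite memory," *Annals of Mathematical Statistics*, 41, 765–782.

[5] Hu, T.-W. (2022). "Forgetful updating: Ignoring small signals and approximating big ones," *Economic Theory*, as cited in [1].

[6] Kutay, E., A. Eryilmaz and N. Shroff (2026). "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414.

[7] Monte, D. and M. Said (2014). "The value of (bounded) memory in a changing world," *Economic Theory*, 56, 59–82.

[8] Ordentlich, E. and T. Weissman (2006). "On the optimality of symbol-by-symbol filtering and denoising," *IEEE Transactions on Information Theory*, 52, 19–40.

[9] Piccione, M. and A. Rubinstein (1997). "On the interpretation of decision problems with imperfect recall," *Games and Economic Behavior*, 20, 3–24.

[10] Wilson, A. (2014). "Bounded memory and biases in information processing," *Econometrica*, 82, 2257–2294.

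## 6 Appendix: Proofs

We write $J_t(v)=v_H-t\,\mathsf m(v)$. For a nonzero $v\ge0$, this has the sign of $\pi(v)-t$.

### Proof of Lemma 2.1

Since $p_L<p_0$, condition (4) gives $p_0<\gamma_h(p_0)$. Hence $p_0\in(\bar p_\ell,\bar p_h)$. Both Bayesian updates preserve this interval, and the belief at a memory state is an average of posteriors. This proves the first claim.

It also follows that $p_H>p_F$. Therefore $F-B_hF=B_\ell F+\eta e(p_0)$ has belief below $p_F$, and so $p_L<p_F$. Finally, $p_0\le\gamma_h(p_L)<p_H$. □

### Proof of Lemma 2.2

Let $V_q(p)$ be the payoff from starting at $q$ with prior $p$, and let $u(a,p)$ be the expected payoff of action $a$. The functions $V_q$ are affine and are the unique bounded solution of

$$V_q(p)=\eta\,u(d(q),p)+\sum_x\mathsf m(B_xe(p))\sum_{q'}\sigma(q,x)(q')V_{q'}(\gamma_x(p)). \tag{8}$$

Suppose two states have the same belief. Merge them, mixing their transition rules in proportion to their masses and choosing an optimal action. Equation (3) remains satisfied and the payoff does not fall. Suppose instead that two states have the same function $V_q$. Redirect all entries to one of them, including the start, to the other. Equation (8) remains satisfied, and a state can be deleted. Neither situation can occur in a reduced automaton.

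Actions are optimal because (3) does not involve $d$. We claim that if $p$ is assigned to $q'$, then $q'$ maximizes $V_{q'}(p)$.

- For the prior, this is the optimality of $q^o$.
- For a transition, it is the first-order condition. Differentiating (3) shows that the derivative of $V(M)$ in $\sigma(q,x)(q')$ is $\eta^{-1}\mathsf m(B_xf(q))V_{q'}(\gamma_x(p(q)))$.
- For $p=p(q')$, every choice on the right side of (8) for $q'$ is then maximal at $p$.

For $i<j$, the affine function $V_{q_i}-V_{q_j}$ is nonzero, is nonnegative at $p_i$, and is nonpositive at $p_j$. It is therefore strictly decreasing, which gives $p\le p'$. The last assertion follows because $\gamma_\ell(p_i)<p_i<\gamma_h(p_i)$ by Lemma 2.1. □

### Proof of Theorem 2.1

Extend $e(\cdot)$ to all real arguments. Then

$$(I-B)e(p)=\eta\,e(\zeta(p)),\qquad\text{where }\ \zeta(p)=\bar p+\frac{1-\delta\rho}{\eta}(p-\bar p).$$

The slope of $\zeta$ exceeds one, and $\zeta(p_F)=p_0$. We first show that

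$$\zeta(p)<\gamma_h(p)\ \text{ on }[0,p_F],\qquad\zeta(p)>\gamma_\ell(p)\ \text{ on }[\bar p,1]. \tag{9}$$

For $p\ge\bar p$ we have $\zeta(p)\ge p>\gamma_\ell(p)$. For $p\le\bar p$ we have $\zeta(p)\le p<\gamma_h(p)$. On $[\bar p,p_F]$, the function $\gamma_h-\zeta$ is concave because $\mu_h^H>\mu_h^L$. It is positive at $\bar p$, and it is positive at $p_F$ because $p_0<p_H$. This proves (9).

By induction, it suffices to treat $k=1$. Let $b=r_\ell(c)<c$ and $t=\gamma_\ell(c)$. Suppose that $S=\{q:p(q)<b\}$ is nonempty and that no state has a belief in $[b,c)$.

We have $J_t(e(p_0))\ge0$. For $q\notin S$, we have $J_t(B_xf(q))\ge0$ for both signals. For $q\in S$, we have $J_t(B_\ell f(q))<0$. Summing (3) over $S$ therefore gives

$$\sum_{q\in S}J_t(f(q))\ \ge\ \sum_{q\in S}\Big[J_t(B_\ell f(q))+\min\{0,J_t(B_hf(q))\}\Big].$$

Hence, for some $p\in[0,b)$, at least one of

$$J_t((I-B_\ell)e(p))\qquad\text{and}\qquad J_t((I-B)e(p))=\eta(\zeta(p)-t)$$

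is nonnegative. We show that both are negative.

The first is affine in $p$. It is negative at $p=0$, since $(I-B_\ell)e(0)$ has a negative $H$-coordinate and positive mass. It vanishes at $b$, since $(I-B_\ell)e(b)$ is a positive multiple of $B_\ell e(c)$. So it is negative on $[0,b)$.

For the second, the identity $(I-B_\ell)e(b)=B_he(b)+\eta e(\zeta(b))$ shows that $t$ is a weighted average of $\gamma_h(b)$ and $\zeta(b)$, with positive weights. By (9), $\zeta(b)<t$. Hence $\zeta(p)<t$ on $[0,b)$, which completes the contradiction.

The bound on $N^+$ follows by exchanging $H$ with $L$ and $h$ with $\ell$. That argument uses the second half of (9) and the inequality $p_0<p_H\le\gamma_h(c)$. □

### Proof of Theorem 3.1

Let $Q_L$ and $Q_H$ be the sets of states that take $a^L$ and $a^H$, and extend $f$ additively to sets. Put $\iota=1$ if $q^o\in Q_H$, and $\iota=0$ otherwise. The overridden signals are recorded by

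$$z_h=\sum_q\sigma(q,h)(Q_L)\,B_hf(q),\qquad z_\ell=\sum_q\sigma(q,\ell)(Q_H)\,B_\ell f(q).$$

By (3),

$$f(Q_L)=B_\ell F+(1-\iota)\eta e(p_0)+z_h-z_\ell.$$

Since $V(M)=u^Hp_F+g(f(Q_L))$, the gain over the heuristic is

$$G(M):=V(M)-V(M_2^a)=g(z_h)-g(z_\ell)-\iota\eta(p^*-p_0). \tag{10}$$

**Part (1).** Define

$$A_s=sB_\ell\big(I-(1-s)B_\ell\big)^{-1}=sR_\ell(I+sR_\ell)^{-1}.$$

This matrix is nonnegative and its column sums are at most one. In a ladder, let $S_j=f(q_1)+\dots+f(q_j)$. For $j\le K-2$, equation (3) gives $S_j=B_\ell S_j+s_jB_\ell(S_{j+1}-S_j)$, that is, $S_j=A_{s_j}S_{j+1}$. Also $S_{K-1}=w+z_h$ and $z_h=\alpha B_hS_1$. With $T=\alpha B_hA_{s_1}\cdots A_{s_{K-2}}$, whose column sums are below one, we obtain

$$z_h=T(w+z_h),\qquad G=g\big((I-T)^{-1}Tw\big). \tag{11}$$

Set all $K-1$ parameters equal to $s$ and let $s\downarrow0$. Then $G/s^{K-1}\to g(B_hR_\ell^{K-2}w)$, which is positive if $\phi_K(p_L)<p^*$.

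For the other inequality, exchange the signals and the actions in the ladder, and start at its only $a^L$-state. Then $G/s^{K-1}\to-g(B_\ell R_h^{K-2}B_hF)$, which is positive if $\psi_K(p_H)>p^*$.

**Part (2).** The beliefs of any $M\in\mathcal M_K$ average to $p_F$, so $N^\pm(p_F)\le K-1$. By Theorem 2.1, they all lie in $[r_\ell^{K-1}(p_F),r_h^{K-1}(p_F)]$. Since $p_L<p_F<p_H$, condition $(C_{K+1})$ gives $\gamma_\ell(p(q))\le p^*\le\gamma_h(p(q))$ for every $q$. Thus $g(z_h)\le0\le g(z_\ell)$, and $G(M)\le0$.

**Part (3).** Assume $(C_K)$, so that $p_L<p_F\le p^*<p_H$. Suppose that a reduced optimal automaton $M$ has $G(M)>0$.

Always taking $a^L$ has gain $g(B_hF)<0$. Always taking $a^H$ has gain $-g(B_\ell F)-\eta(p^*-p_0)<0$. So $Q_L$ and $Q_H$ are both nonempty. By Lemma 2.2, the states of $Q_L$ lie below those of $Q_H$. Hence $c_L=\pi(f(Q_L))$ and $c_H=\pi(f(Q_H))$ satisfy $c_L<p_F<c_H$.

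The top state of $Q_L$ and all states of $Q_H$ have beliefs at least $c_L$, so $N^-(c_L)\le K-2$. Likewise $N^+(c_H)\le K-2$. Theorem 2.1 gives

$$\pi(z_h)\ge\phi_K(c_L)\ \text{ if }z_h\ne0,\qquad\pi(z_\ell)\le\psi_K(c_H)\ \text{ if }z_\ell\ne0. \tag{12}$$

*Step 1: $z_h$ and $z_\ell$ are not both nonzero.* If they were, Lemma 2.2 would give

$$\gamma_h(p_1)\le\gamma_\ell(p_n). \tag{13}$$

In cases (b) and (c) this is impossible, because $\gamma_h(p_1)>\gamma_h(\bar p_\ell)\ge\gamma_\ell(\bar p_h)>\gamma_\ell(p_n)$.

In case (a) with $K=2$, choose $t$ between the two sides of (13). The net upward flow

$$v=\sigma(q_1,h)(q_2)B_hf(q_1)-\sigma(q_2,\ell)(q_1)B_\ell f(q_2)$$

satisfies $J_t(v)\le0$. By Lemma 2.2, there are no other moves between the two states. If $q^o=q_1$, then $(I-B)f(q_2)=v$, so $\zeta(p_2)\le t\le\gamma_\ell(p_2)$. If $q^o=q_2$, then $(I-B)f(q_1)=-v$, so $\zeta(p_1)\ge t\ge\gamma_h(p_1)$. Both contradict (9).

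In case (a) with $K\ge3$, we first show that $\Phi_K$ is convex. In the coordinates $(v_H+v_L,\,v_H-v_L)$, the first row of $B_h$ is proportional to $(1,\kappa\rho)$, and $R_\ell$ is proportional to

$$\begin{pmatrix}1-\epsilon\rho&-\kappa\rho\\-\kappa&\rho(1-\epsilon)\end{pmatrix}.$$

Their product is $\big(1-\rho(\epsilon+\kappa^2),\ -\kappa\rho[1-\rho(1-\epsilon)]\big)$, which has signs $(+,-)$. Further multiplication by this matrix preserves those signs. The denominator of $\Phi_K$ is thus positive and decreasing on $[-1,1]$. The derivative of $\Phi_K$ is a positive constant divided by the square of that denominator, so it is increasing.

Put $y_0=-\delta\kappa/(2-\delta)$, and let $y_1=-\kappa/(1-\epsilon\rho)$ be the image of $0$ under the run map in (5). The interval $[y_1,-\kappa]$ lies to the left of $[y_0,0]$. It is strictly shorter, because $\epsilon\rho<\delta/2$. Convexity and (6) give

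$$\Phi_K(y_1)+\Phi_K(0)>\Phi_K(-\kappa)+\Phi_K(y_0)\ge0.$$

Both $N^-(1/2)$ and $N^+(1/2)$ are at most $K-1$. Their sum is at most $K$ and $K\ge3$, so one of them is at most $K-2$. By Theorem 2.1 and symmetry,

$$2[\gamma_h(p_1)-\gamma_\ell(p_n)]\ge\Phi_K(y_1)+\Phi_K(0)>0.$$

This contradicts (13).

*Step 2: $z_h\ne0$.* Otherwise (10) forces $z_\ell\ne0$ and $\pi(z_\ell)>p^*$. By (12) and $(C_K)$, we get $c_H>p_H$. In

$$f(Q_H)=B_hF+\iota\eta e(p_0)+z_\ell,$$

the terms other than $z_\ell$ have beliefs at most $p_H$. Hence $\psi_K(c_H)\ge\pi(z_\ell)>c_H$. But $\psi_K(p_H)\le p^*<p_H$, so the fixed point of $\psi_K$ is below $p_H$, and $\psi_K(c_H)<c_H$. This is a contradiction.

*Step 3: $M$ incurs a loss at date zero.* We now know that $z_\ell=0$ and $\pi(z_h)<p^*$. By (12) and $(C_K)$, we get $c_L<p_L$. Since $\phi_K(p_L)\ge p^*>p_L$, the fixed point of $\phi_K$ is above $p_L$. Thus $\pi(z_h)\ge\phi_K(c_L)>c_L$, and it follows that

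$$\pi\big(B_\ell F+(1-\iota)\eta e(p_0)\big)<c_L<p_L.$$

By the definition of $p_L$, this is impossible if $\iota=0$ or $p_0=p^*$. That settles case (c). In the remaining cases, $\iota=1$ and $p_0<p^*$. The prior is then assigned to a state of $Q_H$, so Lemma 2.2 gives $\pi(z_h)\le p_0$. Altogether,

$$\gamma_h(\bar p_\ell)<\phi_K(\gamma_\ell(p_F))<\phi_K(c_L)\le\pi(z_h)\le p_0. \tag{14}$$

This settles case (b).

*Step 4: in case (a), the loss is not recovered.* Here $F=e(1/2)$ and $\tau>0$. Let $W=B_hR_\ell^{K-2}$, $t=\pi(z_h)$ and $x=1-2t$. By (6) and (14), $0\le x\le\tau$.

Condition $(C_K)$ says that $J_{p^*}(W(B_\ell F+\eta F))\ge0$ and $J_{1-p^*}(WB_\ell F)\ge0$. Averaging these inequalities and using $t\le1/2$ gives

$$J_t(WB_\ell F)\ge J_{1/2}(WB_\ell F)\ge-\tfrac\eta2J_{p^*}(WF).$$

By (12), $J_t(W(B_\ell F+z_h))\le0$. Therefore

$$\mathsf m(z_h)\,J_t(We(t))\le\tfrac\eta2\,J_{p^*}(WF). \tag{15}$$

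The right side is positive, since $\phi_K(1/2)>\phi_K(p_L)\ge p^*$.

Write $e(t)=F-xv^\circ$ with $v^\circ=(1/2,-1/2)$. Because $W\ge0$, each coordinate of $Wv^\circ$ is bounded in absolute value by the corresponding coordinate of $WF$. Since $2J_t(v)=(1+x)v_H-(1-x)v_L$, we have $2J_t(Wv^\circ)\le(1+x)\mathsf m(WF)$. Hence

$$2J_t(We(t))-2J_{p^*}(WF)=(x+\tau)\mathsf m(WF)-2xJ_t(Wv^\circ)\ge(\tau-x^2)\mathsf m(WF)\ge0.$$

Now (15) gives $\mathsf m(z_h)\le\eta/2$. By (10), $2G(M)=\mathsf m(z_h)(\tau+x)-\eta\tau\le0$, a contradiction. □

### Proof of Proposition 3.1

Fix $\nu$ and $\eta$, and take $\mu$ close enough to one that $\gamma_h(\bar p_\ell)>1/2$. As a function of $p_0$, the difference $\phi_K(\gamma_\ell(p_F))-p_0$ is continuous, positive at $1/2$, and negative at $\bar p_h$. Choose $p_0$ slightly above its largest zero in that interval. Then

$$\phi_K(\gamma_\ell(p_F))<p_0<\phi_K\big(\pi(B_\ell F+\eta e(p_0))\big).$$

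At $p^*=p_0$, the first inequality says that $(C_K)$ fails, so some automaton in $\mathcal M_K$ strictly beats $M_2^a$. By continuity of payoffs, the same automaton does so when $p^*$ is slightly above $p_0$. For such $p^*$, the second inequality and $\psi_K(p_H)<\gamma_\ell(\bar p_h)<1/2$ show that $(C_K)$ holds. □

### Proof of Theorem 3.2

Write $U(\mu)=\gamma_h(\bar p_\ell)$ and $U_K(\mu)=\phi_K(p_L)$. We have $2\bar p_\ell-1=-\kappa\omega$, where $\omega$ is the positive root of $\kappa^2\rho\omega^2+(1-\rho)\omega=1$. This root decreases in $\kappa$, and

$$2U-1=\kappa\,\frac{1-\rho\omega}{1-\kappa^2\rho\omega}.$$

When $\rho\omega<1$, the fraction is increasing in $\kappa$ and decreasing in $\omega$. Hence $U'>0$ wherever $U>1/2$. Also $U(1/2)=1/2$, and $U\to1$ as $\mu\to1$. So $\mu^*$ exists and is unique, $U'(\mu^*)>0$, and $U-p^*$ has the sign of $\mu-\mu^*$.

Choose $\mu_0<\mu^*$ so close to $\mu^*$ that, for all $\mu\ge\mu_0$, we have $U>1/2$ and $p_0<\bar p_h$, and also $U\ge p_0$ if $p_0<p^*$. By symmetry, $\gamma_\ell(\bar p_h)=1-U$. For $\mu\ge\mu_0$, case (b) or (c) of Theorem 3.1 therefore applies, and the left inequality of $(C_K)$ holds. In that range, $M_2^a$ is optimal exactly when $U_K\ge p^*$.

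**Part (1).** Decompose $w=w_1+w_2$ with $B_\ell w_i=\lambda_iw_i$. The vector $w_1$ is positive and has belief $\bar p_\ell$. The eigenvalues of $R_\ell$ are $\lambda_i/(1-\lambda_i)$, so

$$U_K(\mu)=\pi\big(B_h(w_1+\beta(\mu)^{K-2}w_2)\big).$$

All the ingredients are smooth on $[1/2,\mu^*]$, and $\beta(\mu)<1$ there. Thus $U_K\to U$ and $U_K'\to U'$ uniformly on that interval.

For large $K$, it follows that $U_K<p^*$ on $[1/2,\mu_0]$ and $U_K'>0$ on $[\mu_0,\mu^*]$. On $[\mu^*,1)$ we have $U_K>U\ge p^*$. So the root $\tilde\mu_K$ is unique, and it tends to $\mu^*$. The characterization follows, using Theorem 3.1(1) for $\mu<\mu_0$.

At $\mu^*$, we have $w_2\ne0$ because $p_L>\bar p_\ell$. Since $B_h$ is invertible and $U_K>U$, the displayed formula gives $U_K(\mu^*)-p^*\sim c_0\beta^K$ for some $c_0>0$. By the mean value theorem, $\mu^*-\tilde\mu_K\sim c_0\beta^K/U'(\mu^*)$.

**Part (2).** Part (1) covers $\mu\ge\mu^*$, so let $\mu\in[\mu_0,\mu^*]$. The positive constants $c_1,c_2$ below come from the spectral decomposition of $B_\ell$ and are uniform on this interval.

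The ladder with all parameters equal to one is deterministic and has $T=B_hB_\ell^{K-2}$. By (11),

$$\pi(z_h)\le\gamma_h(\gamma_\ell^{K-2}(1))\le U+c_1\Lambda(\mu)^K.$$

It beats $M_2^a$ whenever the right side is below $p^*$.

Now consider any deterministic $M\in\mathcal M_K$. Each history has a unique form $\mathbf x\ell^n$, where $\mathbf x$ is empty or ends in $h$. The posterior after $\mathbf x$ is at least $1/2$.

Fix $\mathbf x$ and a state $q$, and consider those histories $\mathbf x\ell^n$ that lead to $q$, if there are any. The shortest has $n\le K-1$. It carries at least a fraction $\eta$ of their total discounted probability, because each further signal multiplies that probability by at most $\delta$. All the others have posteriors above $\bar p_\ell$. Averaging over $\mathbf x$ gives

$$p(q)\ge\bar p_\ell+\eta\,[\gamma_\ell^{K-1}(1/2)-\bar p_\ell],\qquad\text{so}\qquad\gamma_h(p(q))\ge U+c_2\Lambda(\mu)^K.$$

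Also $\gamma_\ell(p(q))<1/2$. By (10), $G(M)\le0$ whenever $U+c_2\Lambda(\mu)^K\ge p^*$.

If $\mu^*-\mu=O(\Lambda(\mu^*)^K)$, then $\Lambda(\mu)^K/\Lambda(\mu^*)^K\to1$ and $p^*-U(\mu)=(U'(\mu^*)+o(1))(\mu^*-\mu)$. Any positive $c'<c_2/U'(\mu^*)$ and any $c''>c_1/U'(\mu^*)$ therefore work for large $K$. □

### Proof of Theorem 4.1

Separation gives (4). Since $p^*>\phi_K(p_L)>\gamma_h(\bar p_\ell)$, it also gives $p_0<p^*$, and $g(z_\ell)\ge0$ for every automaton. Put $c_j=r_\ell^{K-j}(p_F)$ for $1\le j\le K$. By (7), $\gamma_h(c_2)\ge p^*$.

The matrix $B_\ell(I-(1-s)B_\ell)^{-1}$ is a positive multiple of $[B_\ell-(\det B_\ell)I]+s(\det B_\ell)I$. By (2), for $p>\bar p_\ell$ and $s\in[0,1]$,

$$\pi\big((I-(1-s)B_\ell)^{-1}B_\ell e(p)\big)\ge r_\ell(p),\quad\text{strictly if }s>0. \tag{16}$$

Let $\mathcal C(c)=\{v\ge0:J_c(v)\ge0\}$. Then

$$A_s\,\mathcal C(c_{j+1})\subseteq\mathcal C(c_j),\qquad B_h\,\mathcal C(c_2)\subseteq\mathcal C(p^*)\subseteq\mathcal C(c_K). \tag{17}$$

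So the matrix $T$ of any ladder maps $\mathcal C(p^*)$ into itself. Consequently the functional $\tilde g=g\circ(I-T)^{-1}=\sum_{n\ge0}g\circ T^n$ is nonpositive on $\mathcal C(p^*)$.

**Part (1).** In $\mathcal M_{K-1}$, all beliefs are at least $c_2$ by Theorem 2.1. By (10), $M_2^a$ is optimal there. It is not optimal in $\mathcal M_K$, by Theorem 3.1(1).

*Step 1: the beliefs of an optimal automaton.* Let $M$ be reduced and optimal in $\mathcal M_K$. Then $g(z_h)>0$, so $p_1<c_2$. Theorem 2.1 forces $N^-(p_F)=K-1$ and $n=K$. It then gives $N^-(c_j)\le j-1$, that is, $p_j\ge c_j$ for all $j$.

The states $q_1,\dots,q_{K-1}$ have beliefs below $p_F<p^*$, so they take $a^L$. The state $q_K$ takes $a^H$, since otherwise $G(M)=g(B_hF)\le0$. Because $z_h\ne0$, Lemma 2.2 and separation give $z_\ell=0$ and $\iota=0$. With $S_j=f(q_1)+\dots+f(q_j)$, we have $S_{K-1}=w+z_h$.

*Step 2: some ladder is optimal.* For $j\le K-2$, let $s_j$ be the probability that $q_{j+1}$ moves down after $\ell$. Since $\ell$ never leads upward,

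$$S_j=B_\ell S_j+s_jB_\ell f(q_{j+1})+E_j.$$

Here $E_j$ collects the remaining entries to $\{q_1,\dots,q_j\}$: those after $\ell$ from states $q_i$ with $i\ge j+2$, those after $h$, and the date-zero mass. Each has belief at least $\gamma_\ell(c_{j+2})$. This follows from Step 1, separation, and $p_0\ge p_F$, respectively. By (16),

$$S_j-A_{s_j}S_{j+1}=(I-(1-s_j)B_\ell)^{-1}E_j\in\mathcal C(c_{j+1}).$$

Repeated use of (17) gives $S_1-A_{s_1}\cdots A_{s_{K-2}}S_{K-1}\in\mathcal C(c_2)$.

Let $\alpha=\sigma(q_1,h)(Q_L)$, and let $T$ be the matrix of the ladder with these parameters. Since $f(q_i)\in\mathcal C(c_2)$ for $i\ge2$, we get $z_h=T(w+z_h)+E$ with $E\in\mathcal C(p^*)$. Thus

$$G(M)=\tilde g(Tw)+\tilde g(E)\le\tilde g(Tw).$$

By (11), the right side is the gain of the ladder. That ladder is therefore optimal. Its gain is positive, so all its parameters are positive.

*Step 3: the probabilities can be made equal.* The eigenvalues of $A_s$ are $x_i(s)=s\lambda_i/(1-(1-s)\lambda_i)$, and they satisfy

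$$\frac{x_2(s)}{x_1(s)}=\frac{\beta}{1-(1-\beta)x_1(s)}.$$

The logarithm of this ratio is increasing and convex in $\log x_1$. Choose $s\in(0,1]$ with $x_1(s)^{K-2}=\alpha\prod_jx_1(s_j)$. Monotonicity and Jensen's inequality give $x_2(s)^{K-2}\le\alpha\prod_jx_2(s_j)$. The matrix $T'$ of $L_K(s)$ therefore satisfies $T'-T=-\xi B_h\Pi_2$ for some $\xi\ge0$, where $\Pi_2$ is the spectral projection of $B_\ell$ for $\lambda_2$.

Let $z$ and $z'$ be the vectors $z_h$ of the two ladders. By (11), $z'-z=(I-T)^{-1}(T'-T)(w+z')$, so

$$g(z')-g(z)=-\xi\,\tilde g\big(B_h\Pi_2(w+z')\big).$$

The functional $\tilde g\circ B_h$ is nonpositive at $e(1)$, by (17). It is positive at some nonnegative vector, because $\tilde g(Tw)>0$. Hence it is positive at $e(0)$.

A second eigenvector of a positive matrix has coordinates of opposite signs. By Lemma 2.1, $J_{\bar p_\ell}(\Pi_2(w+z'))=J_{\bar p_\ell}(w+z')>0$, so $\Pi_2(w+z')$ has signs $(+,-)$. It follows that $g(z')\ge g(z)$, and $L_K(s)$ is optimal.

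**Part (2).** For $L_K(s)$ we have $T=s^{K-2}W(I+sR_\ell)^{-(K-2)}$. Expanding (11) gives

$$G(s)=s^{K-2}\big[D-(K-2)\Gamma s+O(s^2)\big], \tag{18}$$

uniformly along the sequence of environments. The term $g(T^2w)$ contributes to $\Gamma$ only when $K=3$.

In the limit environment, $\pi(WR_\ell w)=\phi_{K+1}(p_L)<p^*$ and $\pi(W^2w)=\phi_K(p^*)>p^*$. Hence $\Gamma>0$ there. By (16), $\pi(Tw)>p^*$ in that environment for every $s\in(0,1]$. Since $T$ preserves $\mathcal C(p^*)$, it follows that $G(s)<0$ for all such $s$.

Along the sequence, the optimal gain is positive, so the maximizers must tend to zero. By (18), they are $O(D)$. Substituting $s=Dt$ gives

$$G/D^{K-1}=t^{K-2}\,[1-(K-2)\Gamma t]+o(1),$$

uniformly for bounded $t\ge0$. The main term has the unique maximizer $t=1/((K-1)\Gamma)$, where its value is $\Gamma\,((K-1)\Gamma)^{-(K-1)}$. Both asymptotic formulas follow. □
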